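# SVARs with one break: How many structures do stability restrictions leave?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Gaussian structural vector autoregressions (SVARs) with $n$ variables and one known break, when the only equality restrictions are that some entries of the impact matrix do not change. Up to reordering, exactly three patterns of such restrictions deliver local identification almost everywhere. For each we find the generic number of complex solutions of the identification problem, up to signs. When only the diagonal changes, this number is $n!\binom{n-1}{\lfloor (n-1)/2\rfloor}+2^{n-1}$. For the same pattern we construct open sets of reduced forms with at least $n!$ real, normalized, observationally equivalent points. The other two patterns admit at least $(n-1)!$. Hence no pattern is globally identifying almost everywhere when $n\ge3$, and the worst case is determined within a factor $2^n$. For the diagonal pattern, the $n!$ points can agree on the sign of every impulse response while ranking the shocks' contributions to forecast error variances in every possible order. With a second diagonal break, the model is globally identified almost everywhere.

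## I Introduction

Bacchiocchi and Kitagawa (2024), henceforth BK, show how a structural break can take the place of exclusion restrictions. If some responses are known to be stable, the regimes of an SVAR with breaks (SVAR-WB) can be identified jointly, although none is identified alone. The identification they obtain is local. BK therefore propose to list all observationally equivalent points, and to shorten the list with sign restrictions. In their trivariate application the list has two entries, and mild sign restrictions remove one.

This leaves open how far the conclusion can be strengthened. A well-chosen pattern of restrictions might give global identification, or at least a short list, or a list that signs can always reduce to one point. We examine these possibilities in the case where stability does all the work: there is one break, some entries of the impact matrix are stable, and no other equality restriction is imposed.

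The first contribution is a classification. Of the $2^{n^2}$ patterns of stable entries, only three, up to reordering variables and shocks, ever satisfy BK's rank condition (Theorem 1). The leading one lets only the diagonal change.

The second contribution is an exact count. For the diagonal pattern and a generic reduced form, the identification problem has
$$
N_n=n!\binom{n-1}{\lfloor (n-1)/2\rfloor}+2^{n-1} \tag{1}
$$
complex solutions, up to signs. The other two patterns have $N_{n-1}$ and $2N_{n-1}$ (Theorem 2).

The third and main contribution is a lower bound on the solutions that are real and survive normalization. On an open set of reduced forms there are at least $n!$ of them for the diagonal pattern, and at least $(n-1)!$ for the others. This holds for every normalization rule that meets a mild regularity condition (Theorem 3). For the diagonal pattern we prove two further statements. The signs of all impulse responses can leave all $n!$ points in place (Theorem 4). Moreover, reduced forms with at least $\lceil n/2\rceil!$ points occur arbitrarily close to any stable VAR without a break (Theorem 5).

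Finally, the assumption of a single break cannot be dropped. If the diagonal changes twice, almost every point is globally identified (Theorem 6).

### I.1 Related literature

In Rigobon (2003) and Lanne and Lütkepohl (2008), a break changes the $n$ shock variances. The structure is then generically unique up to the signs and labels of the shocks. Bacchiocchi and Fanelli (2015) let individual impact coefficients change instead, and derive conditions for local identification. The scheme with a full impact matrix and a diagonal change comes from their work; see also Bacchiocchi, Castelnuovo and Fanelli (2018). It has as many parameters as the heteroskedastic model, but our results show that its identified set can be very different.

For one regime, Rubio-Ramírez, Waggoner and Zha (2010) study global identification, and Bacchiocchi and Kitagawa (2020) bound the number of locally identified solutions by the Bézout number $2^{n(n+1)/2}$. The degree of the orthogonal group, computed by Brandt et al. (2017), gives a better upper bound that also applies to the diagonal pattern. Table 1 compares it with (1). We know of no earlier exact count or factorial lower bound for these stability patterns.

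Several ideas in the proofs come from elsewhere. Moser and Veselov (1991) solve an equation on the orthogonal group by factoring a quadratic matrix polynomial. Hanselka and Sinn (2019) prove that a nondegenerate positive semidefinite real matrix polynomial has a square factor exactly when its determinant is a square. Over the complex numbers we meet an additional parity obstruction, which we treat with isotropic subspaces in the manner of Mumford (1971). One step uses a structure-preserving transformation of the kind studied by Garvey, Friswell and Prells (2002). The lower bound uses separation of scales, a standard device in real algebraic geometry, and its count resembles the $n!$ solutions of the additive inverse eigenvalue problem (Friedland, 1977).

Section II sets up the model. Section III classifies the patterns and counts their solutions. Section IV presents the lower bounds and the case of two breaks, and Section V concludes. The Appendix contains the proofs.

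## II Econometric framework: SVAR with one break

Let $n\ge2$. In regime $p\in\{1,2\}$,
$$
y_t=b_p+\sum_{i=1}^{l}B_{pi}y_{t-i}+C_p\varepsilon_t,\qquad \varepsilon_t\sim \text{i.i.d. }N(0,I_n).
$$
The break date is known. The impact matrix $C_p$, which is $A_{p0}^{-1}$ in BK's notation, is invertible. The coefficients $B_{p+}=(b_p,B_{p1},\dots,B_{pl})$ range freely over the open set on which the VAR is stable. Two points are observationally equivalent when they have the same $B_{p+}$ and the same $\Sigma_p=C_pC_p'$ in each regime. A prime denotes the transpose, without conjugation.

A *pattern* is a set $E\subset\{1,\dots,n\}^2$ of entries that may change. The stability restrictions require $\Delta=C_2-C_1$ to vanish outside $E$. The identification problem is to solve
$$
h_E(C_1,\Delta)\equiv\big(C_1C_1',\,(C_1+\Delta)(C_1+\Delta)'\big)=(\Sigma_1,\Sigma_2). \tag{2}
$$
A *sign matrix* is a diagonal matrix $J$ with entries $\pm1$. We always count $(C_1,C_2)$ and $(C_1J,C_2J)$ as one solution.

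**Definition 1 (Regular solution).** A solution is *regular* if the derivative of $h_E$ is injective there.

The kernel of this derivative consists of the variations $(C_1H_1,C_2H_2)$ in which $H_1,H_2$ are skew-symmetric and $C_2H_2-C_1H_1$ vanishes outside $E$. Regularity is therefore the rank condition of BK's Theorem 5, and it implies local identification.

**Definition 2 (Normalization).** A *normalization rule* is a set $\mathcal N$ such that each $(C,B_+)$ has exactly one sign matrix $J$ with $(CJ,B_+)\in\mathcal N$. We require $(CJ,B_+)$ to be interior to $\mathcal N$ for a dense set of $(C,B_+)$. A real solution is *admissible* if one of its representatives lies in $\mathcal N$ in both regimes.

This is BK's Definition 3 with a regularity requirement added. The usual rules, such as a positive diagonal of $C$ or of $C^{-1}$, satisfy it however ties are broken. Admissible solutions correspond one-to-one to normalized, observationally equivalent parameter points.

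## III Theory of identification

### III.1 Identifying patterns

Consider the three patterns
$$
E_{\rm I}=\{(i,i):i\le n\},\qquad E_{\rm II}=\{(i,i):i<n\},\qquad E_{\rm III}=E_{\rm II}\cup\{(n,n-1)\}.
$$

**Theorem 1 (Classification).** *A pattern has a regular point if and only if, after permuting variables and permuting shocks, it is $E_{\rm I}$, $E_{\rm II}$ or $E_{\rm III}$. For these patterns almost every point is regular. For any other pattern, almost every point lies on a continuum of solutions of (2).*

*Proof.* See Appendix A.1.

In particular, adding stability restrictions can destroy identification. Every pattern with $|E|<n-1$ satisfies BK's order condition with slack, and none has a regular point.

Let $\mathcal S_E$ be the space of pairs of symmetric matrices, subject to $\Sigma_{1,nn}=\Sigma_{2,nn}$ when $E=E_{\rm II}$. In all three cases $h_E$ maps into $\mathcal S_E$, and $\dim\mathcal S_E=n^2+|E|$. Open sets of reduced forms are understood relative to this space.

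### III.2 The number of solutions

**Theorem 2 (Exact count).** *Outside a proper algebraic subset of $\mathcal S_E$, system (2) has exactly $N_n$ complex solutions for $E_{\rm I}$, $N_{n-1}$ for $E_{\rm II}$, and $2N_{n-1}$ for $E_{\rm III}$. All are regular. At every reduced form, the number of regular solutions is at most the corresponding number.*

*Proof.* See Appendix A.2.

The theorem gives a stopping rule for the numerical step of BK's Algorithm 3. Once this many regular complex solutions have been found, no regular solution is missing.

For $E_{\rm I}$, write $C_1C_2'=\Sigma_1^{1/2}O\Sigma_2^{1/2}$ with $O$ orthogonal. The requirement that $\Delta\Delta'$ be diagonal is linear in $O$, which explains the comparison with $\deg O(n)$ below.

**Table 1.** The diagonal pattern. The last row is from Brandt et al. (2017).

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
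| Lower bound $n!$ (Theorem 3) | 2 | 6 | 24 | 120 | 720 | 5,040 | 40,320 |
| Complex count $N_n$ | 4 | 16 | 80 | 736 | 7,232 | 100,864 | 1,411,328 |
| $\deg O(n)$ | 4 | 16 | 80 | 768 | 9,536 | 223,232 | 6,867,200 |

## IV Lower bounds on the identified set

### IV.1 Admissible solutions

A large complex count need not matter for inference. Solutions may fail to be real, and a real solution is discarded if its two regimes call for different sign matrices. The next theorem shows that, in the worst case, these two effects together reduce the count by at most a factor $2^n$.

**Theorem 3 (Factorial lower bound).** *Fix a normalization rule as in Definition 2 and $\epsilon\in(0,1)$. For each of the three patterns there is a nonempty open set of reduced forms, with $(1-\epsilon)\Sigma_1\prec\Sigma_2\prec(1+\epsilon)\Sigma_1$, on which the number of admissible regular solutions is at least $n!$ for $E_{\rm I}$, and at least $(n-1)!$ for $E_{\rm II}$ and $E_{\rm III}$.*

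*Proof.* See Appendix A.3.

**Corollary 1.** *For $n\ge3$, no one-break pattern is globally identifying almost everywhere. For each pattern that has a regular point, the largest number $M$ of admissible regular solutions at one reduced form satisfies $\log M=n\log n+O(n)$.*

*Proof.* Since $N_n\le2^nn!$, Theorems 2 and 3 give $n!\le M\le2^nn!$ for $E_{\rm I}$, and $(n-1)!\le M\le 2^n(n-1)!$ for the other two patterns. The regular solutions in Theorem 3 fill open sets of structural parameters. Theorem 1 covers all remaining patterns. ∎

### IV.2 Sign restrictions

The solutions can agree on every sign and still disagree on which shock drives the forecast error variance (FEV).

**Theorem 4 (Same signs, all rankings).** *Take the pattern $E_{\rm I}$, normalized by a positive diagonal of $C_p$, and let $\epsilon\in(0,1)$. There is a nonempty open set of reduced forms at each of which, for every permutation $\pi$ of the shocks, some admissible regular solution has the following properties.*

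1. *Every impulse response is positive, at every horizon and in both regimes.*
2. *Every diagonal impact coefficient increases at the break.*
3. *For every variable, horizon and regime, and every $k<n$, the FEV share of shock $\pi(k+1)$ is less than $\epsilon$ times that of shock $\pi(k)$.*

*Proof.* See Appendix A.3.

Suppose a researcher knows this reduced form, the sign of every response and the direction of every change in the impact matrix. The identified set for each FEV share still contains a value below $\epsilon$ and a value above $1-\epsilon$.

These points are not relabelings of one structure. A nontrivial permutation of the columns would move a nonzero entry of $\Delta$ off the diagonal.

*Example.* For $n=2$, consider the two structures
$$
C_1=\begin{pmatrix}8&1\\7&4\end{pmatrix},\ C_2=\begin{pmatrix}13&1\\7&11\end{pmatrix}
\qquad\text{and}\qquad
\tilde C_1=\begin{pmatrix}4&7\\1&8\end{pmatrix},\ \tilde C_2=\begin{pmatrix}11&7\\1&13\end{pmatrix}.
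$$
Both give $\Sigma_1=\left(\begin{smallmatrix}65&60\\60&65\end{smallmatrix}\right)$ and $\Sigma_2=\left(\begin{smallmatrix}170&102\\102&170\end{smallmatrix}\right)$. Before the break, the first shock explains 98% and 75% of the two innovation variances in the first structure, against 25% and 2% in the second.

The covariance matrices constructed for Theorems 3 and 4 are nearly singular. Factorial growth does not depend on that feature.

**Theorem 5 (Near any VAR).** *Take the pattern $E_{\rm I}$ and a normalization rule as in Definition 2. Let $\Sigma$ be any positive definite matrix and $B_+$ any stable coefficient matrix. Every neighborhood of the reduced form with $\Sigma_1=\Sigma_2=\Sigma$ and $B_{1+}=B_{2+}=B_+$ contains a nonempty open set on which there are at least $\lceil n/2\rceil!$ admissible regular solutions.*

*Proof.* See Appendix A.3.

### IV.3 A second break

**Theorem 6 (Global identification with two breaks).** *Suppose there are three regimes, and the only restriction is that $C_1,C_2,C_3$ have the same off-diagonal entries. For almost every such point, every observationally equivalent point satisfying the restriction is $(C_1J,C_2J,C_3J)$ for a sign matrix $J$.*

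*Proof.* See Appendix A.4.

No regime of this model is identified on its own. Thus the view in BK's Section III.3, that gains from cross-regime restrictions are at best local, does not extend to all over-identified models.

## V Conclusion

With one break and stability restrictions on the impact matrix alone, BK's local identification cannot be strengthened to global identification almost everywhere when $n\ge3$. For every identifying pattern, a procedure that lists the identified set must produce factorially many points in the worst case. For the diagonal pattern, signs of impulse responses need not remove any of the $n!$ points we construct, whereas a second break generically leaves only one.

Theorems 1–3, 5 and 6 also hold for stability restrictions on $A_{p0}$, by replacing $(C_p,\Sigma_p)$ with $(A_{p0}',\Sigma_p^{-1})$. We have not treated schemes that add zero restrictions or restrictions at other horizons. The lower bounds hold on open sets and do not describe a typical reduced form. The exact maximum number of admissible solutions for the diagonal pattern, between $n!$ and $N_n$, remains open.

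## Appendix A: Proofs

### A.1 Proof of Theorem 1

Suppose $E$ has a regular point. If two columns were entirely stable, rotating them in both regimes would give a nonzero kernel vector. So $E$ meets at least $n-1$ columns.

Let $r$ be the number of entirely stable rows. The corresponding $r\times r$ blocks of $\Sigma_1$ and $\Sigma_2$ coincide. Injectivity of the derivative then requires $n^2+|E|\le n(n+1)-r(r+1)/2$. Hence
$$
\max(n-1,\,n-r)\le |E|\le n-r(r+1)/2.
$$
It follows that $r\le1$ and $|E|=n-r$, so each other row contains exactly one element of $E$. If $r=1$, these elements lie in distinct columns, which gives $E_{\rm II}$. If $r=0$, they occupy $n$ or $n-1$ columns, which gives $E_{\rm I}$ or $E_{\rm III}$.

Conversely, take $C_1=I$ and $\Delta=\operatorname{diag}(\delta_i)$ with $\delta_1>\dots>\delta_n=0$. For $E_{\rm I}$ and $E_{\rm II}$, a kernel vector satisfies
$$
H_{1,ij}=(1+\delta_i)H_{2,ij}=(1+\delta_j)H_{2,ij}\qquad(i\ne j),
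$$
so it is zero. For $E_{\rm III}$, take a nearby regular point of $E_{\rm II}$ at which the entry $c_{n,n-1}$ of $C_1$ is nonzero. The differential of $\Sigma_{2,nn}-\Sigma_{1,nn}$ there is $2c_{n,n-1}\,d\Delta_{n,n-1}$. A kernel vector therefore has $d\Delta_{n,n-1}=0$, and it vanishes by regularity for $E_{\rm II}$.

For any pattern, the derivative of the polynomial map $h_E$ attains its maximal rank on an open set of full measure. The remaining claims follow from this and the constant rank theorem. ∎

### A.2 Proof of Theorem 2

We use two standard facts.

**(F1)** Consider a polynomial map between complex vector spaces of equal dimension whose Jacobian is not identically zero. Over the complement of a proper algebraic subset, it has invertible derivative and is a covering with a constant finite number of sheets.

**(F2)** For a nondegenerate symmetric bilinear form on $\mathbb C^{2m}$, call an $m$-dimensional subspace on which the form vanishes *maximal isotropic*. These subspaces form two disjoint irreducible projective varieties, called families. Two of them, $L$ and $K$, are in the same family if and only if $\dim(L\cap K)\equiv m\pmod 2$ (Griffiths and Harris, 1978, Chapter 6, Section 1).

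One consequence of (F2) will be needed. If $\dim(L\cap K)$ is even, there are maximal isotropic $\tilde K$ arbitrarily close to $K$ with $L\cap\tilde K=0$. Indeed, an isotropic complement of $L$ lies in the family of $K$, and transversality to $L$ is a Zariski open condition.

**Lemma 1.** *Let $m\ge1$ and let $\rho_1,\dots,\rho_m$ be distinct primes. For complex symmetric $m\times m$ data $(\Sigma_1,\Sigma_2,R)$, consider the matrices $T$ such that*
$$
T\Sigma_1T'=\Sigma_2,\qquad D\equiv(T-I)\Sigma_1(T-I)'+R\ \text{ is diagonal}. \tag{3}
$$
*There are a ball $\mathcal U$ around the base point $(I,\operatorname{diag}(\rho_i),0)$ and an analytic function $\chi$ on $\mathcal U$, not identically zero on $\mathcal U\cap\{R=0\}$, with the following property. Wherever $\chi\ne0$, problem (3) has exactly $N_m$ solutions, and each has $D$ invertible.*

*Proof.* For any diagonal $D$, put
$$
P(z)=z^2\Sigma_1-zS+\Sigma_2,\qquad S=\Sigma_1+\Sigma_2+R-D.
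$$
Then $T$ solves (3) with this $D$ exactly when $P(z)=(T-zI)\Sigma_1(T-zI)'$.

A *configuration* consists of a diagonal $D$ and an unordered set of $m$ pairs $(z_k,v_k)$, with distinct $z_k\in\mathbb C$ and nonzero vectors $v_k$ taken up to scale, such that
$$
P(z_k)v_k=0,\qquad v_k'\dot P(z_k)v_k=0. \tag{4}
$$
A dot denotes differentiation in $z$. The adjugate of $P(z_k)$ is a multiple, possibly zero, of $v_kv_k'$. By Jacobi's formula, $z_k$ is then a multiple root of $\det P$. So near the base point every configuration has $\det P(z)=\det\Sigma_1\prod_k(z-z_k)^2$.

We first count configurations, and then decide which of them come from a matrix $T$.

*Step 1: configurations at the base point.* Here $P=\operatorname{diag}(p_i)$, where $p_i(z)=z^2-s_iz+\rho_i$ and the $s_i$ are free. Suppose $\prod_ip_i$ is a square, and group its $2m$ roots into pairs of equal roots. For each pair, draw an edge between the indices of the polynomials that supply it, and label the edge by the root. Loops are allowed. Every vertex $i$ has degree two, and the two labels at $i$ multiply to $\rho_i$.

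On an even cycle, the products of $\rho_i$ over the two alternating classes of vertices would be equal. This is impossible for distinct primes. An odd cycle $i_1,\dots,i_\ell$ has exactly two labelings, which differ by a sign. The label of the edge from $i_\ell$ to $i_1$ satisfies
$$
z^2=\rho_{i_1}\rho_{i_2}^{-1}\rho_{i_3}\cdots\rho_{i_\ell}.
$$
Different edges have different exponent vectors. Hence the $m$ labels are distinct and none equals $1$. In particular, $D=P(1)$ is invertible.

For a loop at $i$, (4) has the single solution $v=e_i$. For an edge $\{i,j\}$ it has two solutions, $v=e_i+we_j$ with $w^2=-\dot p_i(z)/\dot p_j(z)\ne0$.

A cycle on a given set of odd size $\ell\ge3$ therefore contributes $\frac{(\ell-1)!}{2}\cdot2\cdot2^\ell$ choices, and a loop contributes $2$. The total is $2^ma_m$, where $a_m$ counts permutations of $m$ objects whose cycles all have odd length.

*Step 2: continuation.* After fixing one nonzero coordinate of each $v_k$, (4) is a square system. Linearize it at a base configuration, holding the data fixed.

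For $r$ outside edge $k$, row $r$ gives $p_r(z_k)\,dv_{k,r}=0$, so $dv_{k,r}=0$. For $i$ on that edge, row $i$ gives $\dot p_i(z_k)\,dz_k=z_k\,ds_i$.

At a loop this forces $ds_i=0$, and the second equation of (4) gives $dz_k=0$. At any other vertex, with labels $z$ and $\tilde z$, we have $\dot p_i(z)=z-\tilde z=-\dot p_i(\tilde z)$. Thus $dz/z+d\tilde z/\tilde z=0$. As the cycle is odd, all $dz_k$ and $ds_i$ on it vanish. The second equation of (4) then gives $dw=0$.

By the implicit function theorem, each base configuration continues to a locally unique analytic branch.

*Step 3: there are no other configurations nearby.* Let a sequence of data tend to the base point, with $D$ chosen along it so that $\det P$ is a square. We claim that $S$ is bounded.

Its off-diagonal entries tend to zero. If $\kappa=\max_i|S_{ii}|\to\infty$ along a subsequence, we may assume $S/\kappa\to\operatorname{diag}(u_i)\neq0$. Then
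$$
\kappa^{-2}P(\kappa z)\to\operatorname{diag}\big(z(z-u_i)\big),\qquad
z^2P\big(1/(\kappa z)\big)\to\operatorname{diag}\big(z(\rho_iz-u_i)\big).
$$
Both limits have square determinants. So the set $\{i:u_i\ne0\}$ has one perfect matching that pairs equal values of $u_i$, and another that pairs equal values of $u_i/\rho_i$. Their union contains an alternating even cycle, possibly of length two. Its two classes of vertices have equal products of $u_i$ and equal products of $u_i/\rho_i$. They therefore have equal products of $\rho_i$, a contradiction.

Thus $D$ and the roots of $\det P$ converge along a subsequence. By Step 1, the limit has $m$ distinct double roots. If the sequence carries configurations, the lines spanned by the $v_k$ also converge along a subsequence, and the limit is a base configuration. With Step 2, this shows that on a small ball $\mathcal U$:

- the $2^ma_m$ branches are distinct, exhaust the configurations, and have $D$ invertible;
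- whenever $\det P$ is a square, it has $m$ distinct roots.

*Step 4: from configurations to solutions.* Put $V=(v_1,\dots,v_m)$ and $Z=\operatorname{diag}(z_k)$. The polynomial $v_j'P(z)v_k$ vanishes at $z_j$ and $z_k$, doubly if $j=k$. Hence
$$
V'P(z)V=(Z-zI)V'\Sigma_1V(Z-zI).
$$
If $V$ is invertible, $T'=VZV^{-1}$ therefore solves (3).

Conversely, a solution $T$ makes $\det P$ a square, so it has distinct eigenvalues by Step 3. The eigenvectors of $T'$ satisfy (4). The solutions of (3) thus correspond one-to-one to the configurations with $V$ invertible.

*Step 5: parity.* Define the symmetric matrices
$$
\mathsf A=\begin{pmatrix}-\Sigma_2&0\\0&\Sigma_1\end{pmatrix},\qquad
\mathsf B=\begin{pmatrix}-S&\Sigma_1\\ \Sigma_1&0\end{pmatrix}, \tag{5}
$$
both invertible near the base point. The kernel of $\mathsf A-z\mathsf B$ consists of the vectors $\xi=\binom{v}{zv}$ with $P(z)v=0$. For these vectors $\xi'\mathsf B\xi=v'\dot P(z)v$.

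Eigenvectors for distinct eigenvalues are independent and $\mathsf B$-orthogonal. So the vectors $\xi_k$ of a configuration span a maximal isotropic subspace $L$ for $\mathsf B$. Another such subspace is $K=0\oplus\mathbb C^m$, and
$$
\dim(L\cap K)=m-\operatorname{rank}V.
$$
The change of coordinates $(x,y)\mapsto(x,\Sigma_1y-Sx/2)$ preserves $K$ and turns $\mathsf B$ into a form independent of the data. By (F2), the parity of $\dim(L\cap K)$ is constant on each branch. Call the branch even or odd accordingly. An odd branch never has $V$ invertible.

The $2^m$ base configurations made entirely of loops have $V=I$ and are even. For each other labeled graph, fix one edge that is not a loop and replace $w$ by $-w$ on it. The old and new subspaces $L$ meet in dimension $m-1$, so they lie in opposite families. Exactly half of these configurations are therefore even. The number of even branches is
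$$
2^m+\tfrac12(2^ma_m-2^m)=2^{m-1}(a_m+1).
$$
The exponential generating function of $a_m$ is $\exp\big(\sum_{\ell\text{ odd}}x^\ell/\ell\big)=(1+x)/\sqrt{1-x^2}$. Hence $a_m=m!\,4^{-j}\binom{2j}{j}$ with $j=\lfloor m/2\rfloor$, and $2^{m-1}(a_m+1)=N_m$.

*Step 6: every even branch has $V$ invertible somewhere on $R=0$.* Start at its base configuration. Choose a maximal isotropic $\tilde K$ close to $K$ with $L\cap\tilde K=0$, and a basis matrix $F_2$ of $\tilde K$ close to $\binom0I$. Set
$$
F_1=\mathsf A^{-1}\mathsf BF_2\,(F_2'\mathsf B\mathsf A^{-1}\mathsf BF_2)^{-1}F_2'\mathsf AF_2,\qquad F=(F_1,F_2).
$$
At $F_2=\binom0I$ this gives $F_1=\binom I0$, so $F$ is close to the identity. By construction,
$$
F_2'\mathsf BF_2=0,\qquad F_2'\mathsf AF_1=0,\qquad F_2'\mathsf BF_1=F_2'\mathsf AF_2.
$$
Thus $(F'\mathsf AF,F'\mathsf BF)$ has the form (5) for a symmetric quadratic $\tilde P$ close to $P$. The vectors $F^{-1}\xi_k=\binom{\tilde v_k}{z_k\tilde v_k}$ give solutions of (4) for $\tilde P$. The $\tilde v_k$ are independent, because $F^{-1}L\cap K=F^{-1}(L\cap\tilde K)=0$.

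The matrix $\tilde P(1)$ is close to the invertible diagonal matrix $D$. Symmetric Gaussian elimination gives $G$ close to $I$ with $G'\tilde P(1)G$ diagonal. The polynomial $G'\tilde PG$ then arises from nearby data with $R=0$, and the pairs $(z_k,G^{-1}\tilde v_k)$ form a configuration with invertible $V$. By local uniqueness, it lies on the branch we started from.

Finally, let $\chi$ be the product of $\det V$ over the even branches. No factor vanishes identically on the connected set $\mathcal U\cap\{R=0\}$, so neither does $\chi$. ∎

**Proof of Theorem 2.** By Theorem 1 and (F1), it suffices to count the solutions on a nonempty open set of complex data.

*Pattern $E_{\rm I}$.* A solution of (2) gives a solution $T=C_2C_1^{-1}$ of (3), with $R=0$ and $D=\Delta^2$. Conversely, let $T$ solve (3) with $R=0$ and $D$ invertible. It arises exactly from $C_1=(T-I)^{-1}\Delta$, where $\Delta$ is a diagonal square root of $D$. This is one solution up to signs. Lemma 1 gives the count $N_n$.

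*Pattern $E_{\rm II}$.* Write the last column of $\Sigma_p$ as $\binom{g_p}{\sigma}$, and let $\Psi_p$ be the Schur complement of $\sigma\ne0$. Since the last row is stable,
$$
T=C_2C_1^{-1}=\begin{pmatrix}\bar T&t\\0&1\end{pmatrix}.
$$
The equation $T\Sigma_1T'=\Sigma_2$ says that $t=(g_2-\bar Tg_1)/\sigma$ and $\bar T\Psi_1\bar T'=\Psi_2$. Given this,
$$
(T-I)\Sigma_1(T-I)'=\big[(\bar T-I)\Psi_1(\bar T-I)'+R\big]\oplus0,\qquad R=\frac{(g_2-g_1)(g_2-g_1)'}{\sigma}.
$$
So $\bar T$ solves (3) in dimension $n-1$, with data $(\Psi_1,\Psi_2,R)$.

Conversely, take such a $\bar T$ with $D$ invertible, and let $\Delta=D^{1/2}\oplus0$. The equation $T-I=\Delta C_1^{-1}$ determines the first $n-1$ rows of $C_1^{-1}$, up to the signs in $D^{1/2}$. These rows are orthonormal for the form $\Sigma_1$, and orthonormality determines the last row up to sign. The set on which $\chi(\Psi_1,\Psi_2,R)\ne0$ is open and contains points with $g_1=g_2$. The count is therefore $N_{n-1}$.

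*Pattern $E_{\rm III}$.* For generic data every solution has $\Delta_{n-1,n-1}\ne0$, by a dimension count. Put $\kappa=\Delta_{n,n-1}/\Delta_{n-1,n-1}$ and $G_\kappa=I-\kappa e_ne_{n-1}'$. Left multiplication by $G_\kappa$ identifies the solutions having this ratio with the solutions for $E_{\rm II}$ at the data $G_\kappa\Sigma_pG_\kappa'$. These data lie in $\mathcal S_{E_{\rm II}}$ exactly when
$$
(e_n-\kappa e_{n-1})'(\Sigma_2-\Sigma_1)(e_n-\kappa e_{n-1})=0.
$$
Generically this quadratic has two roots. The exceptional set for $E_{\rm II}$ has dimension at most $n(n+1)-2$. Its images under all $G_\kappa^{-1}$ therefore lie in a proper algebraic subset of $\mathcal S_{E_{\rm III}}$. Generically, each root contributes $N_{n-1}$ solutions.

Finally, regular solutions persist under small changes of the data. Their number at any reduced form is therefore at most the generic count. ∎

### A.3 Proofs of Theorems 3–5

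For $\eta\neq0$, substitute $C_1=C$, $C_2=C+\eta\Delta$, $\Sigma_1=\Sigma$ and $\Sigma_2=\Sigma+\eta\Omega$. This invertible linear change turns (2) into
$$
CC'=\Sigma,\qquad C\Delta'+\Delta C'+\eta\Delta\Delta'=\Omega. \tag{6}
$$
For $E_{\rm II}$ we take $\Omega_{nn}=0$ and omit the corresponding trivial equation. We call (6) with $\eta=0$ the *small-break system*. A solution of a square system is called regular when its Jacobian is invertible. Everything in this subsection is real.

**Lemma 2.** *For every $n\ge1$ and $\epsilon\in(0,1)$ there are $\Sigma\succ0$ and $\Omega$ with the following property. For each permutation $\pi$, the small-break system for $E_{\rm I}$ has a regular solution in which all entries $c_{ij}$ of $C$ and all diagonal entries $\delta_j$ of $\Delta$ are positive, and*
$$
c_{i,\pi(k+1)}<\epsilon\,c_{i,\pi(k)}\qquad\text{for all } i \text{ and all } k<n. \tag{7}
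$$

*Proof.* Let $W$ be the Vandermonde matrix $W_{ij}=i^{\,j-1}$, and let $U=W^{-1}$. For a set $\alpha$ of $k$ indices, let $u_\alpha$ be the minor of $U$ in the last $k$ rows and the columns $\alpha$. By Jacobi's identity for complementary minors, $u_\alpha$ is a nonzero multiple of a Vandermonde determinant. So $u_\alpha\ne0$.

*Step 1: a system with $n!$ positive solutions.* Let $D=\operatorname{diag}(d_j)$. By the Cauchy–Binet formula, the trailing $k\times k$ principal minor of $UDU'$ is
$$
\mu_k(d)=\sum_{|\alpha|=k}u_\alpha^2\prod_{j\in\alpha}d_j .
$$
For $\tau>0$, consider
$$
\mu_k(d)=\prod_{j>n-k}\tau^{-j},\qquad k=1,\dots,n. \tag{8}
$$
Given $\pi$, substitute $d_{\pi(j)}=\tau^{-j}x_j$ and divide each equation by its right-hand side. The result is polynomial in $(x,\tau)$. At $\tau=0$ it reads
$$
u_{\{\pi(n-k+1),\dots,\pi(n)\}}^2\;x_{n-k+1}\cdots x_n=1,\qquad k=1,\dots,n.
$$
This triangular system has a positive regular solution. We can therefore fix $\tau>0$ so small that, for every $\pi$, (8) has a positive regular solution with
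$$
d_{\pi(k)}<\epsilon^2d_{\pi(k+1)}\qquad(k<n). \tag{9}
$$

*Step 2: a matrix system.* Put $\gamma_k=\tau^{-k/2}$. With a parameter $t$, and with a full $n\times n$ matrix $Y$ and the vector $d$ as unknowns, consider the square system
$$
YY'=UDU',\qquad Y_{kk}=\gamma_k,\qquad Y_{jk}+t^{\,j-k}Y_{kj}=0\quad(k<j). \tag{10}
$$
At $t=0$, $Y$ is upper triangular, and the trailing $k\times k$ minor of $YY'$ is $\prod_{j>n-k}Y_{jj}^2$. Each solution from Step 1 therefore solves (10), with $Y$ the upper triangular factor of $UDU'$ that has positive diagonal.

These solutions are regular. In a kernel vector, $dY$ is strictly upper triangular, so the trailing minors of $YY'$ are unchanged to first order. Regularity in (8) gives $dD=0$. Then $Y^{-1}dY$ is both skew-symmetric and upper triangular, so it is zero. All $n!$ solutions thus continue to regular solutions for small $t>0$.

*Step 3: return to the SVAR.* Let $\Lambda=\operatorname{diag}(1,t,\dots,t^{n-1})$, and define
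$$
\Sigma=W\Lambda^2W',\qquad \Omega=2W\Lambda\operatorname{diag}(\gamma_k)W'.
$$
These matrices do not depend on $\pi$. For $t>0$, make the smooth and invertible change of unknowns
$$
\Delta=D^{1/2},\qquad C=W\Lambda Y^{-1}U\Delta .
$$
The equations $CC'=\Sigma$ and $YY'=UDU'$ define the same submanifold, and each has a surjective derivative. On this submanifold,
$$
C\Delta=W\Lambda Y^{-1}(UDU')W'=W\Lambda Y'W'.
$$
So $C\Delta+\Delta C'=\Omega$ becomes $\Lambda Y'+Y\Lambda=2\Lambda\operatorname{diag}(\gamma_k)$. Dividing entry $(k,j)$, for $k\le j$, by $t^{k-1}$ gives the remaining equations of (10). Regular solutions of (10) therefore give regular solutions of the small-break system.

As $t\to0$, we have $\Lambda\to e_1e_1'$ and $Ye_1\to\gamma_1e_1$. The first column of $W$ consists of ones. From $C=W\Lambda Y'W'\Delta^{-1}$ we obtain $c_{ij}\to\gamma_1/\sqrt{d_j}$, with $d$ as in Step 1. Positivity and (7) follow from (9) for small $t$. ∎

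By (7), the $n!$ solutions are distinct up to signs.

**Lemma 3.** *Suppose that, for one of the three patterns, the small-break system at $(\Sigma,\Omega)$, with $\Sigma\succ0$, has $\nu$ regular solutions that are distinct up to signs. Fix a normalization rule and a stable $B_+$. Then every neighborhood of the reduced form $(\Sigma,\Sigma,B_+,B_+)$ contains a nonempty open set with at least $\nu$ admissible regular solutions.*

*Proof.* Each solution extends to a local diffeomorphism $(\Sigma,\Omega)\mapsto(C^a,\Delta^a)$, for $a=1,\dots,\nu$. So each map $(\Sigma,\Omega,B_+)\mapsto(C^a,B_+)$ is continuous and open.

The pairs $(C,B_+)$ that some sign matrix moves into the interior of $\mathcal N$ form an open dense set. Its $\nu$ preimages are therefore open and dense. After an arbitrarily small change of $(\Sigma,\Omega,B_+)$, and a sign change in each solution, all $(C^a,B_+)$ are interior to $\mathcal N$.

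Now continue the solutions of (6) to small $\eta>0$. Both $(C^a,B_+)$ and $(C^a+\eta\Delta^a,B_+)$ remain interior to $\mathcal N$. This gives $\nu$ admissible regular solutions of (2). They persist on a neighborhood of the resulting reduced form. ∎

**Proof of Theorem 3.** By Lemma 3, it suffices to find the stated number of regular solutions of a small-break system. Lemma 2 does this for $E_{\rm I}$.

For $E_{\rm II}$, take the solutions $(\bar C,\bar\Delta)$ of Lemma 2 in dimension $n-1$, and use $(\bar C\oplus1,\bar\Delta\oplus0)$. The linearized equations split into blocks. The upper left block is regular by Lemma 2, and the corner gives $dc_{nn}=0$. Let $a'$ and $b$ be the variations of the rest of the last row and of the last column of $C$. The remaining equations are $\bar Ca+b=0$ and $\bar\Delta a=0$, so $a=b=0$.

For $E_{\rm III}$, perturb the data for $E_{\rm II}$ slightly so that $\Omega_{n-1,n}\ne0$, keeping $\Omega_{nn}=0$. Since $\Omega_{n-1,n}=\delta_{n-1}c_{n,n-1}$, all $(n-1)!$ continued solutions have $c_{n,n-1}\ne0$. They also solve the system for $E_{\rm III}$. They are regular for it because $d\Omega_{nn}=2c_{n,n-1}\,d\Delta_{n,n-1}$. ∎

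**Proof of Theorem 4.** Continue the solutions of Lemma 2 to small $\eta>0$ in (6). On an open set of $(\Sigma_1,\Sigma_2)$, both impact matrices of each solution are positive and satisfy (7), and $C_2-C_1$ has a positive diagonal.

Choose all lag matrices entrywise positive and small enough for stability. This is an open condition, and it makes every moving-average coefficient matrix at a positive horizon entrywise positive. Each row of each impulse response matrix is then a nonzero, nonnegative combination of the rows of $C_p$. Such a row is positive and satisfies (7). Squaring and summing over horizons gives the claim about FEV shares. ∎

**Proof of Theorem 5.** We use half of the shocks to absorb the part of $\Sigma$ that does not fit Lemma 2.

Let $k=\lceil n/2\rceil$ and $m=n-k\ge k-1$, and partition rows and columns into blocks of sizes $m$ and $k$. Take $(\Sigma^*,\Omega^*)$ from Lemma 2 in dimension $k$, with solutions $(C^{*\pi},\Delta^{*\pi})$. Multiplying all $C^{*\pi}$ by $c>0$ replaces these data by $(c^2\Sigma^*,c\,\Omega^*)$. We may therefore assume that $\Sigma_{22}-\Sigma^*$ is positive semidefinite and singular. It then equals $X_2X_2'$ for a $k\times m$ matrix $X_2$.

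Choose a square $Z_2$ with $Z_2Z_2'=\Sigma^*$. The rows of $(X_2,Z_2)$ have the same Gram matrix as the last $k$ rows of $\Sigma^{1/2}$. Hence they can be completed to
$$
C=(X,Z)=\begin{pmatrix}X_1&Z_1\\X_2&Z_2\end{pmatrix}\qquad\text{with }CC'=\Sigma .
$$
For $t\ne0$, put $\Delta=\Delta_1\oplus t\Delta_2$ and $\Omega_{22}=t\Omega^*$. The small-break system becomes
$$
\begin{aligned}
CC'&=\Sigma, & X_1\Delta_1+\Delta_1X_1'&=\Omega_{11},\\
X_2\Delta_1+t\Delta_2Z_1'&=\Omega_{21}, & Z_2\Delta_2+\Delta_2Z_2'&=\Omega^*.
\end{aligned} \tag{11}
$$
At $t=0$, it implies a square system in $(X,\Delta_1)$ alone:
$$
X'\Sigma^{-1}X=I,\qquad X_1\Delta_1+\Delta_1X_1'=\Omega_{11},\qquad X_2\Delta_1=\Omega_{21}. \tag{12}
$$
The Jacobian determinant of (12), evaluated with $\Sigma=CC'$, is a rational function of $(C,\Delta_1)$. It is nonzero when $C=I$ and $\Delta_1$ has distinct nonzero entries. Indeed, a kernel vector there has $dX_1$ skew-symmetric, $dX_1\Delta_1-\Delta_1dX_1+2\,d\Delta_1=0$ and $dX_2\Delta_1=0$, so it vanishes.

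Perturb our $C$ arbitrarily little, and choose $\Delta_1$, so that this determinant is nonzero. Redefine $\Sigma=CC'$ and $\Sigma^*=Z_2Z_2'$, and define $\Omega_{11},\Omega_{21}$ by (12). The $k!$ regular solutions for $(\Sigma^*,\Omega^*)$ persist. Each $Z_2^{-1}C^{*\pi}$ is orthogonal, so
$$
C^\pi=\big(X,\;ZZ_2^{-1}C^{*\pi}\big),\qquad \Delta_1,\qquad \Delta_2=\Delta^{*\pi}
$$
solves (11) at $t=0$.

These solutions are regular. A kernel vector has $dX=0$ and $d\Delta_1=0$ by (12). It then has $dZ_2=0$ and $d\Delta_2=0$, by regularity in dimension $k$. Finally, $dC=C^\pi H$ with $H$ skew-symmetric. The condition $dX=0$ leaves only the lower right block $H_{22}$, and $dZ_2=C^{*\pi}H_{22}=0$ removes it.

Continuing to small $t>0$ gives $k!$ regular solutions of a small-break system, distinct up to signs, with $\Sigma$ arbitrarily close to the given matrix. Lemma 3 completes the proof. ∎

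### A.4 Proof of Theorem 6

Write $C_1=C$ and $C_p=C+\Delta_p$ for $p=2,3$. Discard the null set on which $(\Sigma_1,\Sigma_2)$ or $(\Sigma_1,\Sigma_3)$ lies in the exceptional set of (F1) for $E_{\rm I}$. Discard also the null set on which an entry of $C$ vanishes, or $c_{ii}c_{ji}+c_{jj}c_{ij}=0$ for some $i\ne j$.

The remaining set is covered by countably many products of balls on which the solutions of the two one-break problems form finitely many analytic branches. Here we list all sign versions separately. Denote the first-regime matrices of the branches by $\tilde C(C,\Delta_2)$ and $\hat C(C,\Delta_3)$.

An observationally equivalent point requires $\tilde C=\hat C$ for some pair of branches. Each such equality holds either on a null set or identically. If it holds identically, $\tilde C$ does not depend on $\Delta_2$, and $\hat C$ does not depend on $\Delta_3$. It therefore suffices to show that a branch $(\tilde C,\tilde\Delta)$ with $\tilde C$ independent of $\Delta$ is $(CJ,\Delta J)$ for a sign matrix $J$.

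Fix $C$. Equality of the changes in covariance gives
$$
(\tilde c_{ii}+\tilde\delta_i)^2-\tilde c_{ii}^2=(c_{ii}+\delta_i)^2-c_{ii}^2,\qquad
\tilde c_{ji}\tilde\delta_i+\tilde c_{ij}\tilde\delta_j=c_{ji}\delta_i+c_{ij}\delta_j\quad(i\ne j).
$$
By the first equation and continuity, $\tilde\delta_i$ depends only on $\delta_i$. Differentiating the second gives $\tilde c_{ji}\,\partial\tilde\delta_i/\partial\delta_i=c_{ji}\ne0$, so $\tilde\delta_i$ is affine in $\delta_i$. Comparing coefficients in the first equation now gives $\tilde c_{ii}+\tilde\delta_i=\pm(c_{ii}+\delta_i)$ and $\tilde c_{ii}^2=c_{ii}^2$.

Change column signs so that $\tilde c_{ii}+\tilde\delta_i=c_{ii}+\delta_i$ for all $i$. Then $\tilde C$ and $C$ agree off the diagonal. Entry $(i,j)$ of $\tilde C\tilde C'=CC'$ reads
$$
(\tilde c_{ii}-c_{ii})c_{ji}+(\tilde c_{jj}-c_{jj})c_{ij}=0 .
$$
If $\tilde c_{ii}=-c_{ii}$, then either $c_{ii}c_{ji}=0$ or $c_{ii}c_{ji}+c_{jj}c_{ij}=0$, and both cases were discarded. Hence, after these sign changes, $\tilde C=C$ and $\tilde\Delta=\Delta$.

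Both branches are thus sign changes of the true parameters. Since $\tilde C=\hat C$ and $C$ is invertible, the two sign matrices coincide. ∎
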